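# Sharp Guarantees for Maximum Entropy Manifold Exploration under On-Policy Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be made to explore its own support by repeatedly fine-tuning it against its own log-density. De Santi et al. (2025a) showed that this scheme, S-MEME, converges weakly to the maximum entropy distribution if the log-densities of the iterates are precompact in $L_\infty$ and the solver errors are small in $L_\infty$. Training, however, controls errors only where the model has mass. We analyze S-MEME under such *on-policy* errors, with no compactness assumption on the iterates. First, we determine its worst-case error up to universal constants for every pre-trained density, step-size schedule, horizon and error budget. Second, we prove that under summable errors the iterates converge almost surely, in total variation, to the uniform distribution on a random subset. We identify this subset, which gives a necessary and sufficient condition for optimal exploration and recovers the earlier theorem as a special case. Third, we obtain the optimal rate $k^{-1/2}$ in total variation for bounded noise and decaying bias. Finally, we show that a vanishing amount of replay from the pre-trained model makes on-policy accuracy alone sufficient for optimal exploration.

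## 1 Introduction

Generative models are increasingly used to search for designs, such as molecules, that are valid but rare in the training data. De Santi et al. (2025a) formalized this search as entropy maximization over the support of a pre-trained diffusion model. Their algorithm, S-MEME, is a mirror descent scheme whose steps are KL-regularized fine-tuning problems. Their main result (Theorem 7.1) gives almost sure weak convergence with an inexact solver, and a remark announces a rate $\tilde O(1/\log\log k)$. The same analysis has since been extended to other objectives (De Santi et al., 2025b; 2026a; 2026b).

That theorem needs the solver to be uniformly accurate, including in regions that the model almost never samples. It also assumes that the log-densities stay in a compact subset of $L_\infty$. This rules out in advance that the model loses a region, which is the main way in which exploration can fail. We therefore ask:

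> *How much of the manifold does S-MEME cover when its solver is accurate only where the model has mass?*

**Our approach.** We measure each step by the variance and squared bias of its output, averaged under the density that the step aims at (Section 3). We then exhibit potentials for which an inexact step retains half of the progress of an exact one, up to this error (Section 4). This inequality replaces the mirror flow argument. It yields a tight finite-time bound (Section 5), a description of the limit (Section 6), and a remedy for lost coverage (Section 7).

**Our contributions.**

- The worst-case error of S-MEME on every instance, up to universal constants. An error budget $\eta$ costs the volume of the largest set of initial mass $\eta$, whatever the horizon (Theorem 5.1).
- Almost sure convergence in total variation, with an exact criterion for the limit to be optimal (Theorem 6.2). Compared with Theorem 7.1 of De Santi et al. (2025a), this removes precompactness, sup-norm error bounds, uniformly vanishing bias and square-summable steps, and strengthens the mode of convergence (Corollary 6.3).
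- An anytime rate $k^{-1/2}$ in total variation, with a matching lower bound for all step sizes (Theorem 6.5).
- A proof that no on-policy tolerance alone forces S-MEME to be optimal (Proposition 6.4), and a replay variant for which on-policy accuracy suffices (Theorem 7.1).

## 2 Background and Notation

**General notation.** The approximate manifold $\Omega\subset\mathbb R^d$ has finite positive volume $|\Omega|$, and $u$ is the uniform probability measure on it. All densities and integrals are taken with respect to $u$. The maximum entropy density is thus the constant $1$, and the differential entropy is $\mathcal H(p)=\log|\Omega|-D_{KL}(p,1)$. We write
$$\mathrm{TV}(p,q)=\tfrac12\int|p-q|,\qquad h^2(p,q)=\int(\sqrt p-\sqrt q)^2 .$$
Recall that $\mathrm{TV}^2\le h^2\le\min\{2\mathrm{TV},D_{KL}\}$ and $D_{KL}\le\chi^2$.

**S-MEME.** Let $p_0$ be the pre-trained density, and let $\gamma_k\in(0,1)$ be deterministic step sizes. Step $k$ asks a solver to maximize
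$$-\int p\log p_{k-1}-\gamma_k^{-1}D_{KL}(p,p_{k-1})$$
over densities $p$. The exact solution is
$$q_k=p_{k-1}^{1-\gamma_k}c_k^{\gamma_k},\qquad c_k=\Big(\int p_{k-1}^{1-\gamma_k}\Big)^{-1/\gamma_k}\ge1. \tag{1}$$
Indeed, expanding $\log(p/q_k)$ shows that every density $p$ satisfies
$$\gamma_k^{-1}D_{KL}(p,q_k)=D_{KL}(p,1)+(\gamma_k^{-1}-1)D_{KL}(p,p_{k-1})-\log c_k. \tag{2}$$
The solver returns a random density $p_k$, whose optimality gap is $\Delta_k=D_{KL}(p_k,q_k)/\gamma_k$. With an exact solver, the iterates are $p_k^\circ\propto p_0^{\beta_k}$, where $\beta_k=\prod_{j\le k}(1-\gamma_j)$.

We keep the support assumption of the original analysis: every $p_k$ is an a.e. positive density on $\Omega$. The iterates are jointly measurable and adapted to a filtration $(\mathcal G_k)$. We write $\mathbb E_{k-1}=\mathbb E[\,\cdot\mid\mathcal G_{k-1}]$.

**The existing guarantee.** When $\mathbb E_{k-1}|\log(q_k/p_k)|<\infty$ a.e., define the bias $b_k$ and the noise $U_k$ by
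$$\log(q_k/p_k)=\gamma_k(b_k+U_k),\qquad \gamma_kb_k=\mathbb E_{k-1}\log(q_k/p_k). \tag{3}$$
De Santi et al. (2025a) obtain almost sure weak convergence to $u$ assuming that $\{\log p_k\}$ is precompact in $L_\infty$, that $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, and that almost surely
$$\|b_k\|_\infty\to0,\qquad\sum_k\gamma_k\|b_k\|_\infty<\infty,\qquad\sum_k\gamma_k^2\,\mathbb E\big[\|b_k\|_\infty^2+\|U_k\|_\infty^2\big]<\infty. \tag{4}$$

Their printed definition omits the factor $\gamma_k$ in (3). The stochastic approximation result they invoke uses this factor, and the theorem needs it. To see this, take $\log p_0$ bounded and nonconstant, and consider the *idle solver* $p_k=p_0$. Then $\|\log(q_k/p_k)\|_\infty=O(\gamma_k)$, so the unscaled conditions hold although the iterates never move. We therefore read their theorem with the scaling (3).

**Almost supermartingales.** We use the following theorem of Robbins and Siegmund (1971).

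> **(RS)** Let $X_k,G_k,R_k$ be finite and nonnegative, with $X_k$ adapted and $G_k,R_k$ measurable at time $k-1$. Suppose that $\mathbb E_{k-1}X_k\le X_{k-1}-G_k+R_k$. Then, almost surely on $\{\sum R_k<\infty\}$, $X_k$ has a finite limit and $\sum G_k<\infty$.

## 3 Problem Setting: Exploration with On-Policy Errors

Let $\bar p_k=\mathbb E_{k-1}p_k$ be the mean output of the solver.

> **On-Policy Error of a Fine-Tuning Step**
> $$\varepsilon_k=\int\xi_k,\qquad \xi_k=\mathbb E_{k-1}\big(\sqrt{p_k}-\sqrt{q_k}\big)^2+\min\Big\{|\bar p_k-q_k|,\ \frac{(\bar p_k-q_k)^2}{\gamma_kq_k}\Big\}. \tag{5}$$

The first term accounts for noise and the second for systematic error. Both are homogeneous of degree one, so $\varepsilon_k$ is an average under $q_k$ of a quantity that depends only on the ratio $p_k/q_k$. In particular, the solver may reduce the density by an arbitrarily large factor on a set of mass $m$, at a cost $O(m)$.

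To compare (5) with familiar criteria, we also introduce its KL counterpart
$$\kappa_k=\mathbb E_{k-1}D_{KL}(p_k,\bar p_k)+\gamma_k^{-1}D_{KL}(\bar p_k,q_k).$$

**Proposition 3.1 (Comparison of error criteria).**

1. $\varepsilon_k\le7\kappa_k\le7\,\mathbb E_{k-1}\Delta_k$.
2. If $b_k$ is defined, then
$$\varepsilon_k\le3\,\mathbb E_{k-1}D_{KL}(q_k,p_k)+4\gamma_k\int b_k^2q_k,\qquad D_{KL}(q_k,p_k)\le\gamma_k^2\big(\|b_k\|_\infty^2+\|U_k\|_\infty^2\big).$$

The proof is in Appendix A. Thus $\sum\varepsilon_k<\infty$ holds almost surely under (4). It also holds whenever the expected optimality gaps are summable.

## 4 A Principle for Absorbing On-Policy Errors

The usual potential for mirror descent, $D_{KL}(1,p_k)$, can be made arbitrarily large by an arbitrarily small on-policy error. We use potentials of bounded slope instead. Call a $C^1$ function $\psi:[0,\infty)\to[0,\infty)$ *admissible* if
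$$0\le\psi'(b)-\psi'(a)\le1-a/b\qquad\text{for all }0<a\le b.$$
We need two examples:
$$\psi_-(z)=\tfrac12(1-z)_+^2,\qquad\psi_+(z)=(\sqrt z-1)_+^2.$$
Their derivatives, $\min\{z,1\}-1$ and $(1-z^{-1/2})_+$, satisfy this condition.

**Lemma 4.1 (Half of the progress survives).** Let $\psi$ be admissible, $\gamma\in(0,1)$, $z,w>0$ and $a=z^{1-\gamma}w^\gamma$. Let $Y>0$ be a random variable with finite mean $\bar Y$, and put
$$\xi=\mathbb E(\sqrt Y-\sqrt a)^2+\min\Big\{|\bar Y-a|,\frac{(\bar Y-a)^2}{\gamma a}\Big\},\qquad D=\psi(z)-\psi(a)-\psi'(w)(z-a).$$
Then $D\ge0$ and
$$\mathbb E\psi(Y)\le\psi(z)+\psi'(w)(\bar Y-z)-\tfrac12D+4\xi. \tag{6}$$
If $w\ge1$, then moreover
$$\mathbb E\psi_-(Y)\le\tfrac12\big(\psi_-(z)+\psi_-(a)\big)+4\xi\le\big(1-\tfrac12\gamma z\big)\psi_-(z)+4\xi. \tag{7}$$

The proof is in Appendix B. We apply the lemma at each point $x$, conditionally on $\mathcal G_{k-1}$, to $Y=p_k(x)/s$ for a reference level $s$ known at time $k-1$. By homogeneity, the error term is then $\xi=\xi_k(x)/s$.

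## 5 Provably Tight Exploration Bounds in Finite Time

Exploration amplifies regions of low mass, and with them any error made there. We quantify this effect through the profile
$$L_p(\eta)=\sup\Big\{u(S):\int_Sp\le\eta\Big\}.$$
The relevant profile is $L=L_{q_1}$, since $q_1$ is the first density that the solver can corrupt. We always have $L\le L_{p_0}$.

> **Theorem 5.1 (Worst-case error on every instance).** Fix $p_0$, the step sizes, $K\ge1$ and $\eta\in(0,1)$. Every solver with $\sum_{k\le K}\mathbb E\varepsilon_k\le\eta$ satisfies
> $$\mathbb E\,h^2(p_K,p_K^\circ)\le300\,L(\eta). \tag{8}$$
> Taking the supremum over these solvers,
> $$\tfrac15\big[h^2(p_K^\circ,1)+L(\eta)\big]\ \le\ \sup\mathbb E\,h^2(p_K,1)\ \le\ 2h^2(p_K^\circ,1)+600\,L(\eta). \tag{9}$$

The proof is in Appendix C. The solver may be biased and adversarial, and $p_0$ may be any positive density. The constants do not depend on the dimension or the horizon.

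**Example.** Suppose that $\mathbb E\varepsilon_k\le C\gamma_k^2$, and use the constant step $\gamma_k=(\log K)/K$. Then we may take $\eta=C\log^2K/K$, and
$$h^2(p_K^\circ,1)\le D_{KL}(1,p_K^\circ)\le\beta_KD_{KL}(1,p_0)\le D_{KL}(1,p_0)/K.$$
If $p_0$ is bounded below, then $L(\eta)=O(\eta)$ and $\mathbb Eh^2(p_K,1)=O(\log^2K/K)$. If only $M=\int p_0^{-r}<\infty$ for some $r>0$, Hölder's inequality gives $L(\eta)\le(M\eta^r)^{1/(1+r)}$. The rate is then $\tilde O(K^{-r/(1+r)})$.

## 6 Manifold Exploration Guarantees without Precompactness

We now turn to the limit of the iterates. The proofs for this section are in Appendix D.

### 6.1 Key assumption and main result

**Assumption 6.1 (Summable on-policy errors).** The steps satisfy $\gamma_k\le1/2$ and $\sum\gamma_k=\infty$, and $\sum\varepsilon_k<\infty$ almost surely.

At a point of low density, the reward $\log(1/p_{k-1})$ pushes the density up, while a positive bias pushes it down. When the biases are defined, we record the accumulated excess of bias over reward:
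$$B(x)=\sum_{k\ge1}\gamma_k\Big(b_k(x)-\log\frac1{p_{k-1}(x)}\Big)_+\mathbf 1\{p_{k-1}(x)\le\tfrac12\}. \tag{10}$$

> **Theorem 6.2 (Convergence under on-policy errors).** Let Assumption 6.1 hold, with $p_0$ possibly random. Let $A=\{x:p_k(x)\not\to0\}$. The following hold almost surely.
>
> 1. $u(A)>0$, and $p_k$ converges in total variation to the uniform distribution on $A$.
> 2. If the biases are defined, then $A=\{B<\infty\}$ up to a null set. Hence $\mathrm{TV}(p_k,1)\to0$ **if and only if** $B<\infty$ a.e.
> 3. If $\sum\kappa_k<\infty$ almost surely, then also $\mathcal H(p_k)\to\log|A|$.

**Corollary 6.3 (Optimal exploration).** Let Assumption 6.1 hold. Suppose that almost surely $\limsup_kb_k(x)<\infty$ for a.e. $x$. Then $\mathrm{TV}(p_k,1)\to0$ almost surely. In particular, Theorem 7.1 of De Santi et al. (2025a) holds without precompactness, and with convergence in total variation.

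The condition on the bias is one-sided, and it need not hold uniformly in $x$. For example, let the solver double $q_k$ on a set of $q_k$-mass $2^{-k}\gamma_k$ and renormalize. Then $\varepsilon_k\le4\cdot2^{-k}$ and $b_k\le2^{-k}$, so the corollary applies. Yet $\|b_k\|_\infty\to\infty$ whenever $\gamma_k\to0$.

The next result shows that a proper subset $A$ can occur, and that summability in Assumption 6.1 is the exact threshold for part 1.

**Proposition 6.4 (Sharpness).** Let $p_0=1$. Fix any step sizes and any tolerances $\tau_k\in(0,1]$. Some deterministic solver satisfies $\varepsilon_k\le\tau_k$ for all $k$ and
$$\liminf_k\mathrm{TV}(p_k,1)\ge1-\prod_k(1-\tau_k/8)>0.$$
If $\sum\tau_k=\infty$, its iterates have no limit in total variation.

### 6.2 The optimal anytime rate

> **Theorem 6.5 (Rate of convergence).** Let $D_{KL}(1,p_0)<\infty$. Suppose there are $C<\infty$ and $s\in(0,1]$ such that, for all $k$,
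> $$\mathbb ED_{KL}(q_k,p_k)\le C\gamma_k^2,\qquad\mathbb E\!\int b_k^2q_k\le C\gamma_k,\qquad b_k\le\tfrac12\log\frac1{p_{k-1}}\ \text{ on }\{p_{k-1}\le s\}. \tag{11}$$
> If $\gamma_k=\alpha/(k+\alpha)$ with $\alpha\ge8/s$, then $\mathbb E\,\mathrm{TV}(p_k,1)^2=O(1/k)$.
>
> Conversely, there is a $p_0$ with bounded logarithm such that, for every step-size sequence, some solver satisfies (11) with $C=2$ and $s=1/e$ and has $\mathbb E\,\mathrm{TV}(p_k,1)^2\ge1/(9(k+1))$ for all $k$.

By Proposition 3.1, (11) holds for some $C$ and $s$ if $\sup_k\mathbb E\|U_k\|_\infty^2<\infty$ and $\|b_k\|_\infty\le M\sqrt{\gamma_k}$ for a constant $M$.

## 7 Algorithm: Exploration with Vanishing Replay

S-MEME can lose a region because the update (1) is multiplicative. Once the mass of a region is tiny, keeping it tiny costs almost no on-policy error. An additive term prevents this.

> **Algorithm 1: S-MEME with replay**
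>
> **Input:** $p_0$, step sizes $\gamma_k\in(0,1)$, replay weights $\lambda_k\in(0,1)$.
>
> **For** $k=1,2,\dots$, fit $p_k$ to the target
> $$q_k=(1-\lambda_k)\,p_{k-1}^{1-\gamma_k}c_k^{\gamma_k}+\lambda_kp_0.$$

The new target draws a fraction $\lambda_k$ of its samples from the pre-trained model. In this section, $\varepsilon_k$ is defined by (5) with this $q_k$.

> **Theorem 7.1 (On-policy accuracy suffices with replay).** Let $\sum\lambda_k=\infty$ and $\lambda_k/\gamma_k\to0$.
>
> 1. If $\sum\varepsilon_k<\infty$ almost surely, then $\mathrm{TV}(p_k,1)\to0$ almost surely.
> 2. If $\mathbb E\varepsilon_k=o(\lambda_k)$, then $\mathbb E\,\mathrm{TV}(p_k,1)\to0$.

The proof is in Appendix E.

**Remark.** When $\sum\gamma_k=\infty$, any prescribed tolerance $\mathbb E\varepsilon_k\le\tau_k=o(\gamma_k)$ can be accommodated. For large $k$, take
$$\lambda_k=\max\Big\{\sqrt{\tau_k\gamma_k},\ \gamma_k\Big/\sum_{j\le k}\gamma_j\Big\}.$$
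The order $o(\gamma_k)$ cannot be relaxed to $O(\gamma_k)$, because the idle solver of Section 2 has $\varepsilon_k=O(\gamma_k)$.

## 8 Related Work

**Exploration and control via sequential fine-tuning.** The problem and S-MEME are due to De Santi et al. (2025a), building on maximum state entropy exploration (Hazan et al., 2019). Later work treats general utilities, verifier constraints and model merging (De Santi et al., 2025b; 2026a; 2026b). These objectives are broader than ours. Their analyses of inexact solvers follow the mirror flow approach and, to our knowledge, are asymptotic and do not cover on-policy errors.

**Tempering and Fisher–Rao flows.** Exact entropic mirror descent on a KL objective is geometric tempering, and its rates are known (Korba and Portier, 2022; Aubin-Frankowski et al., 2022; Chopin et al., 2024). We claim nothing new about the exact term $h^2(p_K^\circ,1)$. Carrillo et al. (2024) show that gradient dominance fails for the KL divergence in the Fisher–Rao geometry, which obstructs the standard perturbation argument for on-policy errors. Our comparison of two trajectories through convex functions of their ratio is in the spirit of the general relative entropy method (Michel et al., 2005).

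**Inexact mirror descent and loss of coverage.** Cen et al. (2022) analyze inexact entropy-regularized policy updates under sup-norm errors. The fragility of entropic updates near the boundary is also known. Chen et al. (2024) study spurious stationary points, and Schlisselberg et al. (2025) show that exponentially small errors can cause linear regret in online learning. Proposition 6.4 and the lower bound in (9) use the same trapping mechanism. Huang et al. (2026) study coverage collapse and approximate policy mirror descent under mean-squared errors, for reward maximization. Li et al. (2026) give sufficient conditions, such as a bounded forward KL, that exclude loss of target mass in a different fine-tuning scheme. We are not aware of an earlier two-sided bound like (9), or of an earlier identification of the limit as in Theorem 6.2.

**Mixing with a reference distribution.** The additive term in Algorithm 1 is a classical device. It appears as the defensive mixture in importance sampling (Hesterberg, 1995; Bianchi et al., 2024) and as mutation in learning dynamics (Abe et al., 2023). Our contribution is the guarantee under on-policy errors.

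## 9 Conclusion

We have characterized S-MEME under on-policy errors, both in finite time and in the limit. The iterates converge to a uniform distribution, an explicit series determines its support, and vanishing replay restores full coverage. The proofs use only that $u$ is an atomless probability measure, so they also apply to mirror descent on $D_{KL}(\cdot,u)$ for other targets $u$.

Two limitations remain. Like the original analysis, ours assumes that the iterates stay on $\Omega$. It also treats the solver as an oracle, so we do not bound the training cost of reaching a given $\varepsilon_k$.

## Appendix A: Proof for Proposition 3.1

We drop the index $k$, write $\mathbb E$ for $\mathbb E_{k-1}$, and set $d=\bar p-q$.

**Part 1.** For any positive $\mathcal G_{k-1}$-measurable density $r$, splitting the logarithm gives the standard compensation identity
$$\mathbb ED_{KL}(p,r)=\mathbb ED_{KL}(p,\bar p)+D_{KL}(\bar p,r). \tag{12}$$
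With $r=q$, it yields $\mathbb Eh^2(p,q)\le\mathbb ED_{KL}(p,q)\le\kappa\le\mathbb E\Delta$.

Next, $(\sqrt{\bar p}+\sqrt q)^2\le2(2q+|d|)\le6\max\{q,|d|\}$. Therefore
$$\min\Big\{|d|,\frac{d^2}{\gamma q}\Big\}\le\frac{d^2}{\gamma\max\{q,|d|\}}\le\frac6\gamma(\sqrt{\bar p}-\sqrt q)^2.$$
The integral of the right side is at most $6\kappa$.

**Part 2.** Let $\ell=\log(q/p)$ and
$$J=p-q+q\ell,\qquad\text{so that }\int J=D_{KL}(q,p). \tag{13}$$
We have $J-(\sqrt p-\sqrt q)^2=2q(e^{-\ell/2}-1+\ell/2)\ge0$ and $d=\mathbb EJ-\gamma qb$.

If $\mathbb EJ\ge\gamma q|b|$, then $|d|\le2\mathbb EJ$. Otherwise $d^2/(\gamma q)\le4\gamma qb^2$. Hence $\xi\le3\mathbb EJ+4\gamma qb^2$, and integration gives the first bound.

Since $\int qe^{-\ell}=1$, Hoeffding's lemma gives
$$D_{KL}(q,p)=\log\int q\,e^{-(\ell-\int q\ell)}\le\tfrac12\|\ell\|_\infty^2\le\gamma^2\big(\|b\|_\infty^2+\|U\|_\infty^2\big).\qquad\square$$

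## Appendix B: Proof for Section 4

Put $g=|\psi'(a)-\psi'(w)|\le1$ and $d=\bar Y-a$. Note that $a$ lies between $z$ and $w$.

**Progress of the exact step.** If $z\le a\le w$, then
$$z/a=(z/w)^\gamma\le(a/w)^\gamma\le1-\gamma(1-a/w)\le1-\gamma g.$$
If $z\ge a\ge w$, then
$$z/a=(z/w)^\gamma\ge1+\gamma\log(a/w)\ge1+\gamma(1-w/a)\ge1+\gamma g.$$
In both cases $|z-a|\ge\gamma ag$. By convexity,
$$D\ge(\psi'(a)-\psi'(w))(z-a)=g|z-a|\ge\gamma ag^2.$$

**Cost of the error.** Convexity and admissibility give
$$\psi(Y)-\psi(a)-\psi'(a)(Y-a)\le(\psi'(Y)-\psi'(a))(Y-a)\le\frac{(Y-a)^2}{\max\{Y,a\}}\le4(\sqrt Y-\sqrt a)^2.$$
Take expectations and substitute $\psi(a)=\psi(z)-D+\psi'(w)(a-z)$. This gives
$$\mathbb E\psi(Y)\le\psi(z)+\psi'(w)(\bar Y-z)-D+g|d|+4\mathbb E(\sqrt Y-\sqrt a)^2.$$
We have both $g|d|\le|d|$ and $g|d|\le\frac12\gamma ag^2+d^2/(2\gamma a)$. Hence $g|d|\le D/2+\min\{|d|,d^2/(\gamma a)\}$, which proves (6).

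**The case $w\ge1$.** Here $\psi_-'(w)=0$, so (6) is the first inequality in (7). If $z\ge1$, then $\psi_-(z)=\psi_-(a)=0$. If $z<1$, then $a\ge z^{1-\gamma}\ge z+\gamma z(1-z)$, so $(1-a)_+\le(1-\gamma z)(1-z)$. In both cases $\psi_-(a)\le(1-\gamma z)\psi_-(z)$, which gives the second inequality. $\square$

## Appendix C: Proof for Section 5

**Proof outline.** We flatten $q_1$ on its lowest level set of mass $\eta$ and run the exact dynamics from there. The ratio of $p_k$ to this reference follows the recursion of Lemma 4.1 with $w=1$. We weight each point by the largest density that the reference will ever give it. Flattening bounds the resulting amplification by $2L(\eta)/\eta$.

**The extremal set.** Since $u$ is atomless, there are $t>0$ and a set $S$ with
$$\{q_1<t\}\subseteq S\subseteq\{q_1\le t\},\qquad\int_Sq_1=\eta.$$
This set maximizes $\int_{S'}(t-q_1)$ over all sets $S'$. Hence $u(S)=L(\eta)$, which we abbreviate to $L$.

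The set $S$ is also a sublevel set of $p_0$, up to ties. The function $q_1-p_0$ integrates to zero, is nonnegative on $\{p_0\le c_1\}$, and is nonpositive on $\{p_0\ge c_1\}$. Thus $\int_Sp_0\le\eta$, which proves $L\le L_{p_0}(\eta)$.

As $h^2\le2$, we may assume $L\le1/2$ when proving (8). From $\eta\le tL$ and $t(1-L)\le1$, we get $\eta\le tL\le1$.

**The reference trajectory.** Define
$$\sigma_1=\max\{q_1,t\},\qquad\sigma_k=\sigma_{k-1}^{1-\gamma_k}c_k^{\gamma_k}\ \ (k\ge2),\qquad N_k=\int\sigma_k,\qquad m_k=\sigma_k/N_k.$$
Here $c_k$ is the random constant (1) of the actual run, so $\sigma_k$ is $\mathcal G_{k-1}$-measurable. The density $m_k$ is deterministic, because $m_k\propto\sigma_1^{\theta_k}$ with $\theta_k=\prod_{j=2}^k(1-\gamma_j)$.

On $S$, the density $m_k$ equals its minimum value $\mu_k\le1$. For $j\ge k$, the ratio $m_j/m_k\propto\sigma_1^{\theta_j-\theta_k}$ is largest on $S$. The maximum of a ratio of two densities is at least one, so $\mu_k$ is nondecreasing. Since $N_1\le1+tL\le2$, we have $\mu_1\ge t/2\ge\eta/(2L)$. Consequently,
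$$W_k:=\sup_{j\ge k}m_j\le\Gamma m_k,\qquad\Gamma=2L/\eta. \tag{14}$$
Set $W_0=W_1$. The weights $W_k$ are nonincreasing in $k$.

**The potential.** Let $z_k=p_k/\sigma_k$ for $k\ge1$, and let $z_0=(q_1/\sigma_1)^{1/(1-\gamma_1)}$. Then $q_k/\sigma_k=z_{k-1}^{1-\gamma_k}$ for every $k\ge1$. Put
$$V_k=\int W_k\big[\psi_+(z_k)+\mathbf 1_{S^c}\psi_-(z_k)\big].$$
This is finite by (14). Moreover $V_0=0$, because $z_0=1$ off $S$ and $z_0\le1$ on $S$.

Apply (6) with $w=1$ to both $\psi_+$ and $\psi_-$. Using $W_k\le W_{k-1}$ and (14), we obtain
$$\mathbb E_{k-1}V_k\le V_{k-1}+8\int W_k\xi_k/\sigma_k\le V_{k-1}+8\Gamma\varepsilon_k/N_k.$$
The potential also controls the normalizer. Since $z^{1-\gamma}\le\max\{1,z\}\le2+2\psi_+(z)$ and $m_k\le W_{k-1}$,
$$\frac1{N_k}=\int\frac{q_k}{N_k}=\int m_kz_{k-1}^{1-\gamma_k}\le2+2V_{k-1}.$$
Thus $\mathbb E_{k-1}(1+V_k)\le(1+V_{k-1})(1+16\Gamma\varepsilon_k)$. Conditional Jensen's inequality and summation over $k$ give
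$$\mathbb E\log(1+V_K)\le16\Gamma\eta=32L. \tag{15}$$

**From the potential to the Hellinger distance.** Let $p$ and $m$ be densities with $mz=r^2p$ for a scalar $r>0$, and let $\rho=\int\sqrt{pm}\in[0,1]$. Then
$$\int m(\sqrt z-1)^2=r^2-2r\rho+1\ge1-\rho^2\ge1-\rho=\tfrac12h^2(p,m). \tag{16}$$
Off $S$ we use $(\sqrt z-1)^2\le\psi_+(z)+2\psi_-(z)$. On $S$ we use $(\sqrt z-1)^2\le\psi_+(z)+1$. Since $\int_Sm_K\le L$, (16) gives
$$h^2(p_K,m_K)\le4V_K+2L.$$
Likewise, $p_K^\circ\propto m_K(q_1/\sigma_1)^{\theta_K}$, where the last factor equals one off $S$ and is at most one on $S$. So (16) gives $h^2(p_K^\circ,m_K)\le2L$.

By the triangle inequality and $h^2\le2$,
$$h^2(p_K,p_K^\circ)\le\min\{2,8V_K\}+8L\le9\log(1+V_K)+8L.$$
The last step uses concavity and $9\log(5/4)>2$. Together with (15), this proves (8). The triangle inequality then gives the upper bound in (9).

**Lower bound.** Let $q$ be a positive density, let $\int_Eq<1$, and let $\delta\in(0,1)$. Define the density
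$$q^{E,\delta}\propto q\,(\mathbf 1_{E^c}+\delta\mathbf 1_E).$$
It dominates $q$ off $E$, so $\|q^{E,\delta}-q\|_1\le2\int_Eq$. A deterministic solver that returns $p_k=q_k^{E,\delta}$ therefore has
$$\varepsilon_k\le2\|p_k-q_k\|_1\le4\int_Eq_k. \tag{17}$$

Split $S$ into four sets of $q_1$-mass $\eta/4$. One of them, $E$, has $u(E)\ge L/4$. Let the solver return $q_1^{E,\delta}$ at the first step and be exact afterwards. Its total error is at most $\eta$, and $\int_Ep_K\to0$ as $\delta\to0$. Hence
$$h^2(p_K,1)\ge u(E)-2\Big(\int_Ep_K\Big)^{1/2}\longrightarrow u(E).$$
So the supremum in (9) is at least $L/4$. The exact solver shows that it is also at least $h^2(p_K^\circ,1)$. Finally, $\max\{a,L/4\}\ge(a+L)/5$. $\square$

## Appendix D: Proofs for Section 6

### D.1 Proof of Theorem 6.2

**Proof outline.** Let $c=\liminf_kc_k\in[1,\infty]$. We show that, at almost every point, the density either vanishes or has lower limit at least $c$. We then exclude total collapse and show that $c=1/u(A)$, which leaves no mass unaccounted for. The last two steps identify $A$ and treat the entropy.

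Pointwise applications of (RS) take place on the product of the probability space with $(\Omega,u)$, where the point $x$ is known at time zero. Fubini's theorem turns their conclusions into statements that hold almost surely for a.e. $x$. By Tonelli's theorem, $\sum_k\xi_k<\infty$ a.e. on this product.

**Step 1: A pointwise dichotomy.** Fix a rational $s>0$ and let $z_k=p_k/s$. When $c_k\ge s$, apply (7) with $w=c_k/s$. Otherwise use $\psi_-\le1/2$. This gives
$$\mathbb E_{k-1}\psi_-(z_k)\le\psi_-(z_{k-1})-\tfrac12\gamma_kz_{k-1}\psi_-(z_{k-1})+4\xi_k/s+\mathbf 1\{c_k<s\}.$$
On $\{s<c\}$, the last two terms are summable. By (RS), $\psi_-(z_k)$ converges there and $\sum\gamma_kz_{k-1}\psi_-(z_{k-1})<\infty$.

Thus $\min\{z_k,1\}$ converges. Since $\sum\gamma_k=\infty$, its limit is $0$ or $1$. Letting $s$ range over the rationals below $c$, we obtain
$$\liminf_kp_k\ge c\quad\text{a.e. on }A. \tag{18}$$

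**Step 2: No total collapse.** For $s>0$, let
$$F_s(p)=\int\big[s\psi_-(p/s)+p-s/2\big]=s\int\psi_-(p/s)+1-s/2.$$
The first integrand equals $p^2/(2s)$ when $p\le s$, and $p-s/2$ otherwise. Hence $0\le F_s\le1$, and $F_s(p)\to0$ as $s\to\infty$ for each fixed $p$. On the event $\{u(A)=0\}$, bounded convergence in the second expression gives $F_s(p_k)\to1$.

Apply (6) to $\psi_-$ with $w=c_k/s$, multiply by $s$, and integrate. The linear term vanishes, because $w$ does not depend on $x$ and $\int(\bar p_k-p_{k-1})=0$. So
$$\mathbb E_{k-1}F_s(p_k)\le F_s(p_{k-1})+4\varepsilon_k.$$
Fix $n$ and $\eta>0$, and let
$$T=\inf\Big\{k\ge n:\sum_{j=n+1}^{k+1}\varepsilon_j>\eta\Big\}.$$
This is a stopping time, since $\varepsilon_{k+1}$ is $\mathcal G_k$-measurable. For $k\ge n$ we have $\mathbb EF_s(p_{k\wedge T})\le\mathbb EF_s(p_n)+4\eta$. Fatou's lemma on $\{u(A)=0,\ T=\infty\}$ yields
$$\mathbb P(u(A)=0)\le\mathbb EF_s(p_n)+4\eta+\mathbb P\Big(\sum_{j>n}\varepsilon_j>\eta\Big).$$
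Let $s\to\infty$, then $n\to\infty$, then $\eta\to0$. We conclude that $u(A)>0$ almost surely.

**Step 3: The limit is uniform on $A$.** By (18) and Fatou's lemma, $c\le1/u(A)$.

For the reverse inequality, we use $2\gamma_k\le1$. Jensen's inequality under the law $p_{k-1}$ gives
$$\int p_{k-1}^{1-\gamma_k}\le\Big(\int\sqrt{p_{k-1}}\Big)^{2\gamma_k},\qquad\text{so}\qquad c_k\ge\Big(\int\sqrt{p_{k-1}}\Big)^{-2}.$$
By Cauchy–Schwarz, $\int_A\sqrt{p_k}\le\sqrt{u(A)}$. The functions $\sqrt{p_k}$ are bounded in $L_2$ and tend to zero on $A^c$, so $\int_{A^c}\sqrt{p_k}\to0$. Hence $c\ge1/u(A)$.

It follows that $c\mathbf 1_A$ is a density. By (18) and bounded convergence,
$$\mathrm{TV}(p_k,c\mathbf 1_A)=\int_A(c-p_k)_+\to0.$$
This proves part 1.

**Step 4: Identification of $A$.** At almost every point of $A$, (18) shows that (10) has only finitely many nonzero terms. Thus $B<\infty$ there.

For the converse, apply (RS) to the partial sums of $(\sqrt{p_k}-\sqrt{q_k})^2$. It shows that this series converges a.e. Hence $q_k\to0$ a.e. on $A^c$, and the predictable event
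$$E_k=\{p_{k-1}\le\tfrac12,\ q_k\le\tfrac14\}$$
holds there for all large $k$.

Let $y_k=\log(1/p_k)$. By (1) and (3),
$$\mathbb E_{k-1}y_k\le y_{k-1}+\gamma_k(b_k-y_{k-1}).$$
If $p>1$ and $q\le1/4$, then
$$\log p\le2(\sqrt p-1)\le(\sqrt p-\tfrac12)^2\le(\sqrt p-\sqrt q)^2.$$
Since $(y_k)_+=y_k+(\log p_k)_+$, it follows that on $E_k$,
$$\mathbb E_{k-1}(y_k)_+\le(y_{k-1})_++\gamma_k(b_k-y_{k-1})_++\xi_k.$$
Apply (RS) to $(y_k)_+$. On $E_k$, take $R_k$ to be the sum of the last two terms. Off $E_k$, take $R_k=\mathbb E_{k-1}(y_k)_+$, which is finite because $b_k$ is defined.

On $A^c\cap\{B<\infty\}$ we have $\sum R_k<\infty$ a.e., so $(y_k)_+$ has a finite limit. But $y_k\to\infty$ on $A^c$. This intersection is therefore null, which proves part 2.

**Step 5: Entropy.** Let $I_k=D_{KL}(p_k,1)$. Use (12) with $r=1$, and then (2) with $p=\bar p_k$, to get
$$\mathbb E_{k-1}I_k\le\log c_k+\kappa_k.$$
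In particular, $I_k<\infty$ for $k\ge1$. Taking $p=p_{k-1}$ in (2) shows that $\log c_k\le I_{k-1}$. By (RS), $I_k$ has a finite limit $I$, and
$$\sum_{k\ge2}(I_{k-1}-\log c_k)<\infty.$$
Also $I\ge\liminf\log c_k=\log c$.

Now let $a_k=\int\min\{p_{k-1},c\}$ and $r_k=\min\{p_{k-1},c\}/a_k$. Part 1 gives $a_k\to1$. Since $r_k\le c/a_k$ and $r_k\le p_{k-1}/a_k$,
$$D_{KL}(r_k,1)\le\log(c/a_k),\qquad\chi^2(r_k,p_{k-1})\le1/a_k-1.$$
Apply (2) to $p=(1-\gamma_k)p_{k-1}+\gamma_kr_k$. Convexity and $D_{KL}(p,p_{k-1})\le\gamma_k^2\chi^2(r_k,p_{k-1})$ give
$$\log c_k\le(1-\gamma_k)I_{k-1}+\gamma_k(\log c+o(1)).$$
Hence $I_{k-1}-\log c_k\ge\gamma_k(I-\log c-o(1))$. As $\sum\gamma_k=\infty$, we must have $I\le\log c$. Therefore $\mathcal H(p_k)\to\log|\Omega|-\log c=\log|A|$. $\square$

### D.2 Proof of Corollary 6.3

Suppose that $p_k(x)\to0$ and $\limsup b_k(x)<\infty$. Then the terms of (10) eventually vanish, so $B(x)<\infty$. By part 2 of Theorem 6.2, $A^c$ is null.

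Under (4), Proposition 3.1 gives $\sum\varepsilon_k<\infty$ almost surely, and $b_k\to0$ a.e. If $\sum\gamma_k^2<\infty$, then $\gamma_k\le1/2$ from some index on. We apply the first claim starting at that index. $\square$

### D.3 Proof of Proposition 6.4

Choose nested sets $A_k$ with $A_0=\Omega$ and $u(A_k)=(1-\tau_k/8)u(A_{k-1})$. In the notation of Appendix C, let $p_k=q_k^{A_k^c,\delta_k}$. Take $\delta_k$ so small that
$$\int_{A_k^c}p_k\le1/k,\qquad\int_{A_k^c}q_{k+1}\le\tau_{k+1}/8.$$
This is possible because $\gamma_{k+1}<1$.

By induction, $q_k$ is constant on $A_{k-1}$. So it gives mass at most $\tau_k/8$ to $A_{k-1}\setminus A_k$, and mass at most $\tau_k/4$ to $A_k^c$. By (17), $\varepsilon_k\le\tau_k$.

Finally, $\mathrm{TV}(p_k,1)\ge1-u(A_k)-1/k$. If $\sum\tau_k=\infty$, this bound tends to one. A limit in total variation would be a density, and every density is at distance less than one from $1$. So no limit exists. $\square$

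### D.4 Proof of Theorem 6.5

We use an elementary fact. Write $n=k+\alpha$, and suppose that $x_k\le(1-2/n)x_{k-1}+O(n^{-2})$ with $x_k\ge0$. Multiplying by $n(n-1)$ and telescoping gives $x_k=O(1/k)$.

**The low-density region is small.** Let $f$ be the convex nondecreasing function with $f(0)=0$ and $f'(y)=(1-e^{-y}/s)_+$. Put
$$y=\log(1/p_{k-1}),\qquad\tilde y=\log(1/q_k)\le(1-\gamma_k)y,\qquad Y=\log(1/p_k).$$
We have $f''(v)\le e^{-v}/s$ a.e. The first-order Taylor remainder of $e^{-v}$ from $\tilde y$ to $Y$ is the function $J$ in (13). Therefore
$$\mathbb E_{k-1}f(Y)\le f(\tilde y)+f'(\tilde y)\gamma_kb_k+\mathbb E_{k-1}J/s.$$

Suppose that $f'(\tilde y)>0$. Then $q_k<s$, and hence $p_{k-1}<s$. By (11), $\gamma_kb_k\le\gamma_ky/2\le(y-\tilde y)/2$. Convexity then gives
$$f'(\tilde y)\gamma_kb_k\le\tfrac12\big(f(y)-f(\tilde y)\big).$$
This inequality also holds when $f'(\tilde y)=0$, since then $f(\tilde y)=0$.

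Moreover, $f(\tilde y)\le f((1-\gamma_k)y)\le(1-\gamma_k)f(y)$. So $X_k=\mathbb E\int f(\log(1/p_k))$ satisfies
$$X_k\le(1-\gamma_k/2)X_{k-1}+C\gamma_k^2/s.$$
Since $X_0\le\int(\log(1/p_0))_+<\infty$, we get $X_k=O(1/k)$.

**Contraction elsewhere.** Let $Z_k=\mathbb E\int\psi_-(p_k)$. By (7) with $w=c_k$,
$$\mathbb E_{k-1}\psi_-(p_k)\le(1-s\gamma_k/4)\psi_-(p_{k-1})+\tfrac18\gamma_k\mathbf 1\{p_{k-1}<s/2\}+4\xi_k.$$
On $\{p_{k-1}<s/2\}$, we have $f(y)\ge\log2-1/2>1/8$. Proposition 3.1 gives $\mathbb E\varepsilon_k\le7C\gamma_k^2$. Therefore
$$Z_k\le(1-s\gamma_k/4)Z_{k-1}+\gamma_kX_{k-1}+28C\gamma_k^2.$$
Since $s\alpha/4\ge2$, we get $Z_k=O(1/k)$. The upper bound now follows from
$$\mathrm{TV}(p_k,1)^2=\Big(\int(1-p_k)_+\Big)^2\le2\int\psi_-(p_k).$$

**Lower bound.** Let $\phi=\pm1$ on two halves of $\Omega$, and let $\zeta_k$ be independent uniform signs. Define
$$p_k=\frac{e^{v_k\phi}}{\cosh v_k},\qquad v_0=1,\qquad v_k=\tilde v_k+\gamma_k\zeta_k,\qquad\tilde v_k=(1-\gamma_k)v_{k-1}.$$
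The target $q_k$ has the same form, with parameter $\tilde v_k$. Thus
$$\log(q_k/p_k)=-\gamma_k\zeta_k\phi+\log\cosh(\tilde v_k+\gamma_k\zeta_k)-\log\cosh\tilde v_k.$$
This is at most $2\gamma_k$ in absolute value, and its conditional mean lies in $[0,\gamma_k^2/2]$. So $0\le b_k\le\gamma_k/2$, and Hoeffding's lemma gives $D_{KL}(q_k,p_k)\le2\gamma_k^2$ as in Appendix A. Hence (11) holds with $C=2$ and $s=1/e$.

The variable $v_k$ is a convex combination of $1,\zeta_1,\dots,\zeta_k$ with deterministic weights, and these $k+1$ variables are orthonormal. Therefore $|v_k|\le1$ and $\mathbb Ev_k^2\ge1/(k+1)$. Finally,
$$\mathrm{TV}(p_k,1)=\tfrac12|\tanh v_k|\ge|v_k|/3.\qquad\square$$

## Appendix E: Proof for Section 7

Fix $s,\delta\in(0,1)$. Since $\lambda_k/\gamma_k\to0$, all large $k$ satisfy
$$s^{\gamma_k}\le1-\gamma_k(1-s)\le1-\lambda_k.$$
For these $k$, the quantities $z=p_{k-1}/s$ and $a=q_k/s$ satisfy
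$$a\ge z^{1-\gamma_k}+\lambda_kp_0.$$
In particular, at each point $a=z^{1-\gamma_k}w^{\gamma_k}$ for some $w\ge1$, so (7) applies. On $\{p_0\ge\delta\}$, we also have
$$(1-a)_+\le(1-z-\lambda_k\delta)_+\le(1-\lambda_k\delta)(1-z)_+.$$
Let $V_k=\int_{\{p_0\ge\delta\}}\psi_-(p_k/s)$. The first inequality in (7) gives
$$\mathbb E_{k-1}V_k\le(1-\tfrac12\delta\lambda_k)V_{k-1}+4\varepsilon_k/s.$$

In case 1, (RS) shows that $V_k$ converges and $\sum\lambda_kV_{k-1}<\infty$. Hence $V_k\to0$ almost surely.

In case 2, fix $\eta>0$. For all large $k$,
$$\mathbb EV_k-\eta\le(1-\tfrac12\delta\lambda_k)(\mathbb EV_{k-1}-\eta).$$
Since $\sum\lambda_k=\infty$ and $\eta$ is arbitrary, $\mathbb EV_k\to0$.

Finally, $(1-p)_+\le(1-s)+(1-p/s)_+$, so Cauchy–Schwarz gives
$$\mathrm{TV}(p_k,1)\le(1-s)+u(p_0<\delta)+\sqrt{2V_k}.$$
Let $k\to\infty$, and then let $s\uparrow1$ and $\delta\downarrow0$ along sequences. Both claims follow. $\square$
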